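# Optimal Rooting of Sparse Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse code of Wang, Liu and Shroff recovers the $d=mn$ blocks of a matrix product by peeling, and supplies a randomly chosen block, a *root*, whenever peeling stalls. We ask how few roots suffice when both the degree distribution and the roots are chosen optimally, the roots with full knowledge of the received equations. For $d+\lambda\sqrt d$ results with fixed $\lambda\ge0$, and with no constraint on the rank of the code, we determine the minimum expected number of roots up to $o(\sqrt d)$. At $\lambda=0$ it is about $0.463\sqrt d$, and the ideal Soliton distribution attains it. For this distribution, and for its perturbations of order $d^{-1/2}$ in finitely many degrees, we find the limit law of the minimum. We prove that for these codes the largest-component rule of the Raptor standard attains the minimum up to $o(\sqrt d)$, while random rooting loses a constant factor. The results apply equally to inactivation decoding of LT codes.

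## I. Introduction

We study the decoding stage of coded distributed matrix multiplication. To compute $C=A^{\intercal}B$, the inputs are split into $m$ and $n$ groups of columns, so that $C$ consists of $d=mn$ blocks $A_i^{\intercal}B_j$. In the sparse code of Wang, Liu and Shroff [1], each worker draws a degree $k$ from a distribution $P$ and returns a weighted sum of $k$ random blocks. The master decodes from $K$ results by peeling. When no result has exactly one unknown block, the master performs a *rooting step*: it obtains one block by linear algebra and resumes peeling. The bound on decoding time in [1] grows linearly with the number of these steps.

For LT codes [2], the same event is called inactivation [3], or doping [4] if the missing block is requested from the source.

### A. Motivation: Choosing the Root

The analysis in [1] concerns $K=\Theta(d)$, whereas the information-theoretic limit is $K=d$. Near this limit stalls are frequent. The decoder of [1] picks its roots at random, although the master knows the whole coefficient matrix before it touches any data and could plan them in advance.

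The best plan amounts to a largest triangular submatrix, or a maximum uniquely restricted matching, which is NP-hard to find in general [5]. Existing work therefore treats particular rules. Lázaro, Liva and Bauch [6] give an exact finite-length recursion for random inactivation. Kokalj-Filipović, Spasojević and Soljanin [4], [7] model a degree-two rule for the ideal Soliton distribution by a random walk. Richardson and Urbanke [8] triangulate suitable LDPC matrices greedily, with a gap of at most square-root order. The Raptor standard [9] selects from a largest component of the graph of equations with two unknowns, a rule discussed in [3] and compared with others by simulation in [10].

We know of no earlier result that identifies the optimum over all rules. This leads to our question: *near the recovery threshold $d$, how many roots does the best choice need, and which degree distribution minimizes that number?*

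### B. Main Contribution

We answer both parts with sharp constants for $K=d+\lambda\sqrt d$. For the near-Soliton codes that suffice to approach the optimum, the answer has a simple form. There is a Gaussian curve describing the surplus of usable equations during decoding. The minimum number of roots is the **area under the negative part** of this curve. Random rooting pays the area under the **running maximum** of that negative part. The largest-component rule attains the minimum to first order, so exhaustive search gains nothing on it at this order.

The main difficulty is that optimal roots depend on the entire code, so the decoder is not a Markov chain. A union bound over root sets has error about $d^{3/4}$, which exceeds the quantity sought. We use the union bound only to show that all good decoders recover nearly the same sets of blocks. Supermodularity and a thinning argument then determine, to within $o(\sqrt d)$, how many equations any such set can contain.

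## II. Preliminary

Let $V$ be the set of $d$ blocks. We identify each received result with its support $e\subseteq V$ and call it a *row*. The $K$ rows are independent. Each has size $k$ with probability $p_k$ and is uniform given its size.

Peeling recovers a block when it is the only unrecovered block of some row. At a stall, an unrecovered block is supplied as a root. The *degree-two graph* is the multigraph on the unrecovered blocks with one edge for each row having exactly two of them. We compare three numbers of roots.

- $\rho_{\rm opt}$ is the minimum over all choices, with all rows known.
- $\rho_{\rm lc}$ results from always rooting the least-indexed block that lies in a largest component of the degree-two graph.
- $\rho_{\rm rand}$ results from always rooting a uniformly random unrecovered block.

These numbers depend only on the supports. If the coefficient matrix has full rank, the rooting step of [1] supplies every root. Otherwise some roots must be computed afresh, as in doping. We count both kinds.

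**Definition 1** *(Perturbed Soliton code).* Let $\pi_1=1/d$ and $\pi_k=1/(k(k-1))$ for $2\le k\le d$ be the ideal Soliton distribution. Fix a real polynomial $f(x)=\sum_{k\ge1}kc_kx^{k-1}$ with $c_1\ge0$, and put $\lambda=\int_0^1f$. The code with perturbation $f$ has $p_k\propto\pi_k+c_k/\sqrt d$ and $K=\lfloor d+\lambda\sqrt d\rfloor$.

### A. Main Results

Write $a^\pm=\max(\pm a,0)$, and let $\mathcal N$ be a standard normal variable. For a Brownian bridge $\mathbb B$, put $\xi(x)=\int_0^x d\mathbb B(u)/(1-u)$. Then $\int_0^1\xi=0$ and
$$\operatorname{Cov}(\xi(x),\xi(y))=\frac{x}{1-x}-\ln(1-x)\ln(1-y),\qquad x\le y<1.\tag{1}$$
Define
$$\sigma(x)=\sqrt{\frac{x}{1-x}-\ln^2(1-x)},\qquad \kappa=\int_0^1\sigma(x)\,dx\approx1.160.\tag{2}$$

**Theorem 1** *(Optimal design).* Fix $\lambda\ge0$ and let $K=\lfloor d+\lambda\sqrt d\rfloor$. With the minima taken over all degree distributions on $\{1,\dots,d\}$,
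$$\lim_{d\to\infty}\frac{\min_P\mathbb E\rho_{\rm opt}}{\sqrt d}=\lim_{d\to\infty}\frac{\min_P\mathbb E\rho_{\rm lc}}{\sqrt d}=\mathbb E(\kappa\mathcal N-\lambda)^+.$$
For $\lambda=0$ the limit is $\kappa/\sqrt{2\pi}\approx0.463$, and the ideal Soliton distribution attains it.

**Theorem 2** *(Optimal rule).* For a perturbed Soliton code, $\mathbb E[\rho_{\rm lc}-\rho_{\rm opt}]=o(\sqrt d)$. Moreover, in distribution,
$$\frac{\rho_{\rm opt}}{\sqrt d}\to\int_0^1(f(x)+\xi(x))^-dx,\qquad \frac{\rho_{\rm rand}}{\sqrt d}\to\int_0^1\max_{y\le x}\,(f(y)+\xi(y))^-dx.$$
The mean of $\rho_{\rm opt}/\sqrt d$ converges to the mean of its limit.

The second limit has a strictly larger mean, because $f+\xi$ passes from negative to positive values with positive probability. Table I places the results among earlier analyses.

**Table I. Comparison of analyses of rooting**

| Work | Degree distribution | Choice of roots | Result |
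|---|---|---|---|
| [1] | Wave Soliton | random | bound for $K=\Theta(d)$ |
| [4], [7] | ideal Soliton | degree-two rule | approximate model |
| [6] | any given one | random | finite-length recursion |
| Theorem 1 | best possible | best possible | sharp mean, $K=d+\lambda\sqrt d$ |
| Theorem 2 | perturbed Soliton | all three rules | limit laws |

## III. Rooting Rules

In this section, we first show on a small instance why the choice of root matters. We then describe a general decoding process and prove a deterministic lower bound.

### A. Motivating Example

Take $m=n=2$ and the rows $\{1,2\}$, $\{2,3\}$, $\{1,3,4\}$, $\{2,3,4\}$. With unit weights they have full rank, but peeling cannot start. Rooting block 4 leaves two unknowns in every row, so a second root is needed. The largest component of the degree-two graph is $\{1,2,3\}$. Rooting block 1 recovers this component and then block 4.

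### B. General Decoding Process

For the analysis, we allow a set $\Theta\subseteq V$ of *marked* blocks, which can be recovered for free. Actual decoders have $\Theta=\emptyset$.

**Definition 2** *(Run).* A run recovers one block per step. Let $X_t$ be the set recovered after $t$ steps, and let $L_t=d-t$.

- A row is *released* by time $t$ if it has at most one block outside $X_t$. There are $N_t$ such rows.
- The *ripple* $R_t$ consists of the blocks outside $X_t$ that are marked or belong to a released row. Put $\bar X_t=X_t\cup R_t$.
- Step $t+1$ takes a block of $R_t$ if there is one. Otherwise $t$ is a *stall* and the step takes a root. Let $\rho_t$ count the roots in $X_t$.
- The *waste* $w_t=N_t+|\Theta|+\rho_t-|\bar X_t|$ counts the released rows that brought no new block into the ripple.

The order of peeling does not affect the sets at which a run stalls. We fix it as follows. After a root, the rest of its component is peeled first, along the edges of that component. Other ties are broken by index.

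Define the *excess* of $U\subseteq V$ by $g(U)=\#\{\text{rows }e\subseteq U\}-|U|$. An unmarked run has $w_d=\rho_d+g(V)$. The excess is supermodular:
$$g(U\cup W)+g(U\cap W)-g(U)-g(W)=\#\{e\subseteq U\cup W:\ e\not\subseteq U,\ e\not\subseteq W\}.\tag{3}$$
A peeled block completes a row. Hence, for an unmarked run, any $U$, and $s\le t$,
$$g(U\cup X_t)\ge g(U\cup X_s)-(\rho_t-\rho_s).\tag{4}$$
For a marked run, (4) holds for the function $g(\cdot)+|\Theta\cap\cdot\,|$. In particular, $g(X_t)\ge-\rho_t-|\Theta|$ and $\max g\le\rho_{\rm opt}+g(V)$.

**Lemma 1** *(Barriers add).* Let $U_1\subseteq\dots\subseteq U_{J+1}=V$ and $0=s_0\le s_1\le\dots\le s_J\le d$. Every unmarked run satisfies
$$\rho_d\ge\sum_{j=1}^J\Big[g(U_j)-g\big((U_j\cup X_{s_j})\cap U_{j+1}\big)\Big].$$

*Proof.* Put $\delta(s,U)=g(U)-g(U\cup X_s)$. By (3), the $j$th term is at most $\delta(s_j,U_j)-\delta(s_j,U_{j+1})$. Since $\delta(0,\cdot)=\delta(\cdot,V)=0$, these bounds sum to $\sum_j[\delta(s_j,U_j)-\delta(s_{j-1},U_j)]$. By (4), this is at most $\sum_j(\rho_{s_j}-\rho_{s_{j-1}})$. ∎

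## IV. Theoretical Analysis

Until Section IV-C, and in the Appendix, the number of rows is Poisson with mean $K$. The multiplicities of the possible rows are then independent Poisson variables, as in the hypergraph model of Darling and Norris [11].

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-c})$ for every fixed $c$. We write $\tilde O(b)$ for a quantity of absolute value at most $d^{o(1)}b$, and "polylog" for a bounded power of $\ln d$. Set
$$\epsilon=e^{-\sqrt{\ln d}},\qquad T=d-\lceil\epsilon d\rceil .$$
Thus $\tilde O$ absorbs powers of $1/\epsilon$, while $\sqrt\epsilon\,\mathrm{polylog}\to0$.

Let $F(t)=K\sum_kp_k\binom tk/\binom dk$, and let $\nabla$ be the forward difference. Then $\nabla^kF(t)$ is the mean number of rows whose part outside a given $t$-set equals a given $k$-set. Let $F_0$ be the same function with $Kp_k$ replaced by $d\pi_k$ for $k\ge2$, and by $0$ for $k=1$. The identity $\sum_i\binom ti/\binom {d-2}i=(d-1)/(d-1-t)$ gives $\nabla^2F_0(t)=1/L_{t+1}$, whence
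$$\nabla F_0(t)=\sum_{u=1}^t\frac1{L_u},\qquad\binom{L_t}{k}\nabla^kF_0(t)=\frac{L_t}{k(k-1)}\quad(2\le k\le L_t).\tag{5}$$

A run is *adapted* if its marks are independent of the rows and each choice uses only released rows and independent randomness. Given the history of such a run, the unreleased rows keep their Poisson law. At step $t+1$, each remaining block therefore receives an independent $\mathrm{Poisson}(\nabla^2F(t))$ number of newly released rows.

### A. Lower Bound for Every Rule

In this subsection $P$ may depend arbitrarily on $d$. We assume only that
$$K=d+O(\sqrt d),\qquad\rho_{\rm opt}=\tilde O(\sqrt d)\ \text{ w.o.p.}\tag{6}$$
Then $\max g=\tilde O(\sqrt d)$ w.o.p. Put
$$D=F-F_0,\qquad h=\max\Big(\sqrt d,\ \max_{t\le T}|D(t)|\Big),\qquad\eta=hd^{-1/40}.$$
Lemmas 2–5 are proved in the Appendix. The first says that (6) forces $P$ to be close to the Soliton distribution.

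**Lemma 2.** We have $h=\tilde O(d^{3/4})$. For each fixed $k$, $\nabla^kD(t)=\tilde O(hd^{-k})$ uniformly in $t\le T$.

For an adapted run and $t\le T$, define
$$Z_t=\frac{N_0}{d}+\sum_{u=1}^t\frac{N_u-N_{u-1}-1}{L_u},\qquad\Phi_t=\sum_{u<t}Z_u.$$
The increments of $N$ are independent Poisson variables, and $\mathbb EZ_t=\nabla D(t)$. Lemma 2 and Bernstein's inequality give, w.o.p. for all $s\le t\le T$,
$$Z_t=\nabla D(t)+\tilde O(d^{-1/2})=\tilde O(h/d),\qquad Z_t-Z_s=\tilde O\Big(\frac hd\sqrt{\frac{t-s}{d}}\Big).\tag{7}$$

**Lemma 3.** Mark each block independently with probability $\theta=\tilde O(h/d)$, possibly zero. For an adapted run, w.o.p. for all $t\le T$, we have $|R_t|=\tilde O(h)$ and
$$\frac{|R_t|}{L_t}=Z_t+\theta+\sum_{u=1}^t\frac{\rho_u-\rho_{u-1}}{L_u}+\tilde O(\eta/d),\qquad w_t=\sum_{u<t}\frac{|R_u|}{L_u}+\tilde O(\eta).$$

This is a fluctuation estimate of the kind developed in [11]. Fix $\theta=\tilde O(h/d)$ exceeding both $h/d$ and twice the bound on $|Z_t|$ in (7). Call the run with these marks and least-indexed roots a *reference run*. By Lemma 3, w.o.p. it has no stall up to time $T$, and
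$$w_t=\Phi_t+\theta t+\tilde O(\eta).\tag{8}$$
Take three reference runs $Y,Y',Y''$ on the same rows, with independent marks $\Theta,\Theta',\Theta''$. From now on $Z$ and $\Phi$ refer to $Y$ unless stated otherwise.

**Lemma 4** *(Rigidity).* Fix $b=\tilde O(\sqrt d)$. W.o.p., for every unmarked run $X$ with at most $b$ roots, adapted or not, and for $X=Y',Y''$,
$$|X_s\setminus Y_t|\cdot|Y_t\setminus X_s|=\tilde O(h^{1/2}d^{3/2})\qquad(s,t\le T).$$
In particular, $|X_t\triangle Y_t|=\tilde O(d^{15/16})$. The same holds with the reference runs permuted.

**Lemma 5** *(Small extensions).* Fix sets $X\subseteq X^+$ with $|X|\le T$ and $|X^+\setminus X|=\tilde O(h)$. W.o.p., every $U\supseteq X^+$ with $|U\setminus X|\le d^{0.95}$ contains at most $|U\setminus X^+|+\tilde O(\eta)$ rows that have two or more blocks outside $X$.

We can now identify $\Phi_t$ as the best excess available near $Y_t$. It is attained by the nested sets
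$$I_t=\bar Y'_t\cap\bar Y''_t.$$
The intersection removes the bias of each run toward its own marks.

**Lemma 6.** Let $t\le T$.

(a) Let $U$ be a random set independent of $\Theta$. W.o.p., if $|U\triangle Y_t|\le d^{0.94}$, then $g(U)\le\Phi_t+\tilde O(\eta)$.

(b) W.o.p., $g(I_t)=\Phi_t+\tilde O(\eta)$.

*Proof.* (a) Apply (4) to $Y$. Then condition on the history of $Y$ and apply Lemma 5 with $X=Y_t$ and $X^+=\bar Y_t$. This gives
$$g(U)+|\Theta\cap U|\le g(U\cup\bar Y_t)+|\Theta|\le N_t-|\bar Y_t|+|\Theta|+\tilde O(\eta)=w_t+\tilde O(\eta).$$
By independence, $|\Theta\cap U|=\theta|U|+\tilde O(\sqrt h)=\theta t+\tilde O(\eta)$. Now use (8).

(b) The function $g'(U)=g(U)+|\Theta'\cap U|$ is supermodular, and $g'(\bar Y'_t)\ge w'_t$. Apply Lemma 5 with $X=Y''_t$, $X^+=\bar Y''_t\cup\Theta'$ and $U=\bar Y'_t\cup\bar Y''_t$, which Lemma 4 permits. It yields
$$g'(U)\le N''_t-|X^+|+|\Theta'|+\tilde O(\eta)\le g'(\bar Y''_t)+\tilde O(\eta).$$
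Supermodularity now gives $g'(I_t)\ge w'_t-\tilde O(\eta)$. By independence, $|\Theta'\cap I_t|\le|\Theta'\cap\bar Y''_t|=\theta t+\tilde O(\eta)$. Hence $g(I_t)\ge\Phi'_t-\tilde O(\eta)$ by (8).

Part (a) and Lemma 4 give $g(I_t)\le\Phi_t+\tilde O(\eta)$. Thus $\Phi'_t\le\Phi_t+\tilde O(\eta)$. The reverse inequality holds by symmetry, and (b) follows. ∎

**Theorem 3.** Under (6), $h=\tilde O(\sqrt d)$, and w.o.p.
$$\rho_{\rm opt}\ge\sum_{t<T}Z_t^-+\big(\Phi_T-g(V)\big)^+-\tilde O(d^{0.495}).$$

*Proof.* Let $X$ be an optimal run, selected as a function of the rows. Take a grid $0=t_0<\dots<t_J=T$ with $J=\lceil d^{0.01}\rceil$ and gaps $O(d/J)$. Set $t_{J+1}=d$, $I_d=V$ and $\Phi_d=g(V)$.

Let $i_1<i_2<\cdots$ be the indices $i$ with $\Phi_{t_{i+1}}<\Phi_{t_i}$. Apply Lemma 1 with $U_j=I_{t_{i_j}}$ and $s_j=t_{i_j+1}$, ending the chain with $V$. Since $U_j\subseteq I_{s_j}\subseteq U_{j+1}$, the set $(U_j\cup X_{s_j})\cap U_{j+1}$ lies between $X_{s_j}\cap I_{s_j}$ and $X_{s_j}\cup I_{s_j}$. It equals $V$ if $s_j=d$. Otherwise it is within $d^{0.94}$ of $Y_{s_j}$, by Lemma 4.

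This set is one of the $O(d^3)$ sets $(I_a\cup X_b)\cap I_c$, each independent of $\Theta$. Lemma 6 holds for all of them at once, so
$$\rho_{\rm opt}\ge\sum_{i=0}^J(\Phi_{t_i}-\Phi_{t_{i+1}})^+-\tilde O(J\eta).$$
By (7), the terms with $i<J$ sum to $\sum_{t<T}Z_t^-+\tilde O(h/\sqrt J)$. This proves the stated inequality with error $\tilde O(hd^{-0.005})$.

Since $\sum Z_t^+=\sum Z_t^-+\Phi_T$, that inequality and (6) bound $\sum_{t<T}|Z_t|$ by $\tilde O(\sqrt d+hd^{-0.005})$. By (7), $D(t)=\Phi_t+\tilde O(\sqrt d)$. Therefore $h=\tilde O(\sqrt d+hd^{-0.005})$, which forces $h=\tilde O(\sqrt d)$. ∎

### B. Optimality of the Largest-Component Rule

We now consider a perturbed Soliton code. Here $h=O(\sqrt d)$, $Kp_1=O(\sqrt d)$, and
$$\nabla^kF(t)=(1+O(d^{-1/2}))\nabla^kF_0(t)\quad\text{uniformly in }t\text{ and }k\ge2.\tag{9}$$
The stalls divide a run into *phases*. The next two lemmas are proved in the Appendix.

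**Lemma 7.** The largest-component run and the random run have the following properties.

(a) At a stall, given the order so far and the released rows, the unreleased rows are stochastically dominated by their Poisson law.

(b) W.o.p. the total waste is at most $\sqrt d\,\mathrm{polylog}$.

(c) W.o.p. the waste incurred at time 0, in the first $\epsilon d$ steps of all phases, and in the last $2\epsilon d$ steps of the run totals at most $\sqrt{\epsilon d}\,\mathrm{polylog}$.

The proof does not use (6). Part (b) therefore establishes (6), and Section IV-A applies.

**Lemma 8.** W.o.p., every component rooted by the largest-component run up to time $T$ has at least $d^{0.33}$ blocks.

**Theorem 4.** For a perturbed Soliton code, w.o.p. both $\rho_{\rm lc}$ and $\rho_{\rm opt}$ equal
$$\sum_{t<T}Z_t^+-g(V)+o(\sqrt d).$$

*Proof.* Theorem 3 gives the lower bound. For the upper bound, let $X,N,w,\rho$ refer to the largest-component run. Put $u=\lceil d^{0.94}\rceil$. By Lemmas 4 and 6(a), for $t\le T$,
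$$w_t-\rho_t=N_t-|\bar X_t|\le g(\bar X_t)\le\Phi_t+\tilde O(\eta).\tag{10}$$
Here we used $|R_t|=\tilde O(d^{2/3})$, which is shown in the proof of Lemma 7.

We prove the reverse bound at a stall $s\le T-u$. The conclusion of Lemma 5 survives deletion of rows, so by Lemma 7(a) it applies with $X=X^+=X_s$. Lemma 4 gives $|I_{s+u}\setminus X_s|\le d^{0.95}$, so
$$g(X_s\cup I_{s+u})\le N_s-s+\tilde O(\eta)=w_s-\rho_s+\tilde O(\eta).$$

Now add the blocks of $X_s$ to $I_{s+u}$, following the run. A rooted component that meets $I_{s+u}$ can be peeled from a block already present, so it causes no loss of excess. Every other rooted component lowers the excess by at most one, and lies in $X_s\setminus I_{s+u}$.

Both $Y'_{s+u}$ and $Y''_{s+u}$ have at least $u$ blocks outside $X_s$. Lemma 4 therefore gives $|X_s\setminus I_{s+u}|=\tilde O(d^{1.75}/u)=\tilde O(d^{0.81})$. By Lemma 8, only $\tilde O(d^{0.48})$ rooted components fit in this set. With Lemma 6(b) and (7), we obtain
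$$w_s-\rho_s\ge g(I_{s+u})-\tilde O(d^{0.48})\ge\Phi_s-\tilde O(d^{0.48}).\tag{11}$$
The resulting bound also holds trivially at $s=0$.

Cut the run at time $T-u$. By (10) and (11), a phase from $s$ to $t$ wastes at most $\Phi_t-\Phi_s+\tilde O(d^{0.48})$ rows. Use this bound for the phases longer than $\epsilon d$, of which there are at most $1/\epsilon$. Lemma 7(c) covers all remaining waste. Hence $\rho_{\rm lc}+g(V)=w_d\le\sum_{t<T}Z_t^++o(\sqrt d)$. ∎

### C. Optimal Design of the Degree Distribution

We return to exactly $K$ rows by conditioning. This event has probability of order $d^{-1/2}$, so all w.o.p. statements persist, and $g(V)=K-d$.

The release counts of an adapted run were independent Poisson variables summing to the number of rows. They now become the counts of $K$ independent, identically distributed times $\tau_i$, and
$$Z_t=\sum_{i=1}^K\frac{\mathbf 1\{\tau_i\le t\}}{d-\tau_i}-\nabla F_0(t).\tag{12}$$
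Under (6), Lemma 2 and Theorem 3 give $K\,\mathbb P(\tau_i=0)=\tilde O(\sqrt d)$ and $K\,\mathbb P(\tau_i=u)=1+\tilde O(d^{-1/2})$ for $1\le u\le T$. Thus $\sqrt d\,Z_t$ has mean $\mu_t=\sqrt d\,\nabla D(t)$. Its covariances equal (1), at $x=s/d$ and $y=t/d$, up to an error $o(1)$ uniform in $s\le t\le T$.

*Proof of Theorem 2.* For a perturbed Soliton code, $\mu_t=f(t/d)+o(1)$ uniformly. Donsker's theorem for the empirical process of the $\tau_i$, with summation by parts in (12), shows that $\sqrt d\,Z_{\lfloor xd\rfloor}$ converges in law to $f+\xi$, uniformly on compact subsets of $[0,1)$. Symmetrization and Doob's inequality applied to (12) give
$$\mathbb E\max_{u\le t}\,dZ_u^2=O\big((1-t/d)^{-1}\big).$$
Since $(1-x)^{-1/2}$ is integrable, the region near $x=1$ is negligible in the sums below. The same bound makes them uniformly integrable after division by $\sqrt d$. By Theorem 4,
$$\rho_{\rm opt}/\sqrt d\to\int_0^1(f+\xi)^+-\lambda=\int_0^1(f+\xi)^-$$
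in distribution, with convergence of means, and $\mathbb E[\rho_{\rm lc}-\rho_{\rm opt}]=o(\sqrt d)$.

The random run is adapted. Apply Lemma 3 with $\theta=0$ and with the process $Z$ of that run. The sum over roots in Lemma 3 is nondecreasing, and it grows only when the ripple is empty. Since $|R_t|\ge0$, this sum equals $\max_{u\le t}Z_u^-+\tilde O(\eta/d)$. Lemmas 3 and 7(c) now give
$$\rho_{\rm rand}+K-d=\sum_{t<T}\Big(Z_t+\max_{u\le t}Z_u^-\Big)+o(\sqrt d).$$
The second limit follows, because $\int_0^1(f+\xi)=\lambda$. ∎

*Proof of Theorem 1.* For the upper bound, take nonnegative polynomials $f$ with integral $\lambda$ that approach $\lambda\sigma/\kappa$ in $L^1[0,1]$. For $\lambda=0$ take $f=0$. The limiting mean in Theorem 2 then approaches
$$\int_0^1\sigma(x)\,\mathbb E(\lambda/\kappa+\mathcal N)^-dx=\mathbb E(\kappa\mathcal N-\lambda)^+.$$

For the lower bound, let $P$ minimize $\mathbb E\rho_{\rm opt}$ for each $d$. By the upper bound, this mean is $O(\sqrt d)$. Adding, deleting or replacing one row changes $\rho_{\rm opt}$ by at most one. McDiarmid's inequality and concentration of the Poisson number of rows therefore give (6).

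We use the $L^1$ Berry–Esseen bound [12]: a sum of independent centered variables, each bounded by $b$, is within Wasserstein distance $O(b)$ of the normal law with the same variance. The summands of $\sqrt d\,Z_t$ are $O(1/(\epsilon\sqrt d))$. Hence, uniformly in $t<T$,
$$\mathbb E(\sqrt d\,Z_t)^-=\mathbb E\big(\mu_t+\sigma(t/d)\mathcal N\big)^-+o(1).$$
Put $\mu=d^{-1}\sum_{t<T}\mu_t$, so that $\mathbb E\Phi_T=\mu\sqrt d$. Take expectations in Theorem 3. Subadditivity of $a\mapsto a^-$ and Jensen's inequality yield
$$\frac{\mathbb E\rho_{\rm opt}}{\sqrt d}\ge\mathbb E(\mu+\kappa\mathcal N)^-+(\mu-\lambda)^+-o(1)\ge\mathbb E(\lambda+\kappa\mathcal N)^--o(1).$$
The last expectation equals $\mathbb E(\kappa\mathcal N-\lambda)^+$. ∎

**Remark 1.** The limit in Theorem 1 is about $0.463$, $0.125$ and $0.020$ for $\lambda=0,1,2$, and it is positive for every $\lambda$. Thus a bounded expected number of roots requires $(K-d)/\sqrt d\to\infty$, whatever the distribution and the rule.

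**Remark 2.** The minimum in Theorem 1 has no rank constraint. It remains a lower bound if $P$ must give full rank with a prescribed probability, but we do not claim equality in that case. Indeed, for the ideal Soliton code at $K=d$, Lemma 6(b) gives a set of positive excess, and hence dependent rows, with probability at least $1/2-o(1)$.

## V. Conclusion

We determined the least expected number of roots for a sparse code with $d+\lambda\sqrt d$ results, over all degree distributions and all choices of roots. The ideal Soliton distribution is asymptotically optimal at zero overhead. For perturbed Soliton codes, the largest-component rule matches exhaustive search to first order. The sharp constant under a full-rank constraint, and the extension to codes with a precode, remain open.

## Appendix

We use Freedman's inequality in the following form. Suppose that nonnegative adapted increments are each at most polylog, and that their conditional means sum to at most $\Lambda$. Then w.o.p. all partial sums are within $(\sqrt\Lambda+1)\,\mathrm{polylog}$ of the corresponding sums of conditional means. The waste increments below are at most polylog w.o.p., and truncating them changes their means negligibly.

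### A. Proof of Lemma 2

By (6), for some $b=\tilde O(\sqrt d)$ there is a fixed list of $b$ blocks whose use as roots completes decoding with probability at least $d^{-b}/2$. Consider the adapted run that takes its roots from this list as long as possible.

The entry times into the ripple can be realized by independent standard exponential variables $E_v$. Unless rooted earlier, block $v$ enters at the first $t$ with $\nabla F(t)\ge E_v$. The count $\#\{v:E_v>\nabla F(t)\}$ is binomial with mean $M_t=de^{-\nabla F(t)}$. It is at most $L_t+b$ whenever the list suffices.

Put $\Lambda=b\ln d+1$. The Chernoff bound gives $M_t\le L_t+b+\sqrt{2M_t\Lambda}$, so $\sqrt{M_t}\le\sqrt{L_t}+3\sqrt\Lambda$. Also $\nabla F_0(t)\le\ln(d/L_t)+1/L_t$. Therefore
$$\nabla D(t)\ge-7\sqrt{\Lambda/L_t}\qquad(0\le t<d).$$
Since $D(0)=0$ and $D(d)=K-d+1$, summing from either end gives $|D(t)|\le14\sqrt{\Lambda d}+O(\sqrt d)=\tilde O(d^{3/4})$.

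Next, $\binom tj/\binom dj\le(t/d)^j$. On the integers of $[0,T+k]$, the function $D$ therefore differs superpolynomially little from its truncation $Q$ at degree $r=\lceil\epsilon^{-1}\ln^2d\rceil=d^{o(1)}$. Markov's polynomial inequality states that $\|Q'\|\le2r^2\|Q\|/T$ in the supremum norm on $[0,T]$. As $|Q|\le2h$ at the integers of this interval, it gives $\|Q\|\le3h$, and then $\|Q^{(j)}\|\le3h(2r^2/T)^j$ for all $j$. Taylor expansion at $t$ gives $\nabla^kQ(t)=\tilde O(hd^{-k})$. ∎

### B. Proof of Lemma 3

By Lemma 2, w.o.p. $N_t-t=\tilde O(h)$ for $t\le T$. Also $|\Theta|=\theta d+\tilde O(\sqrt h)$ and $w_0=\tilde O(h^2/d)$. Since the last stall, or since time 0, the ripple has grown by at most one plus the number of releases minus the number of steps. Hence $|R_t|=\tilde O(h)$.

A newly released row is wasted if it hits the ripple or duplicates another new row. With $a=\nabla^2F(t)$, the conditional mean of $w_{t+1}-w_t$ is
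$$a(|R_t|-1)^++O(L_ta^2)=|R_t|/L_t+\tilde O(h^2/d^2).$$
Freedman's inequality gives the formula for $w_t$, with error $\tilde O(\sqrt h+h^2/d)=\tilde O(\eta)$.

The definition of waste gives the identity
$$\frac{|R_{t+1}|}{L_{t+1}}-\frac{|R_t|}{L_t}=Z_{t+1}-Z_t+\frac{\rho_{t+1}-\rho_t}{L_{t+1}}-\frac{w_{t+1}-w_t-|R_t|/L_t}{L_{t+1}}.$$
Sum it, starting from $|R_0|/d=Z_0+\theta+\tilde O(\eta/d)$. By the formula for $w_t$ and summation by parts, the last terms contribute $\tilde O(\eta/d)$. ∎

### C. Proof of Lemma 4

A run with at most $b$ roots coincides with the adapted run that reads those roots from a list. It therefore suffices to treat a family of $\exp(\tilde O(\sqrt d))$ adapted runs simultaneously.

Fix one of them, and fix all marks. The event $\{X_s=U,\ Y_t=W\}$ depends only on rows with at most one block outside $U$ or at most one block outside $W$. It does not depend on rows consisting of two blocks of $U\setminus W$ and two blocks of $W\setminus U$. Conditionally, the number of such rows is Poisson with mean
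$$M=\binom{|U\setminus W|}2\binom{|W\setminus U|}2\nabla^4F(0),\qquad\nabla^4F(0)\sim2d^{-3}.$$
It is below $M/2$ with probability at most $e^{-M/8}$. By a union bound, w.o.p. for all runs and times, either $M=\tilde O(\sqrt d)$ or there are at least $M/2$ such rows.

By (3), the number of these rows is at most $2\max g-g(X_s)-g(Y_t)$. This is $\tilde O(h)$ for the runs in the lemma. Hence $M=\tilde O(h)$. This proves the bound when both differences have at least two elements, and the other case is trivial. For $s=t$ the two differences have equal size, and $h=\tilde O(d^{3/4})$ gives the last claim. ∎

### D. Proof of Lemma 5

Put $t=|X|$, $L=d-t$ and $S=X^+\setminus X$. Let $H$ be the multiset of sets $e\setminus X$ of size at least two. For a hypergraph $G$ on $V\setminus X$, define
$$\nu(G)=\max_{W\supseteq S}\big(\#\{e\in G:e\subseteq W\}-|W\setminus S|\big)\ge0.$$
By supermodularity there is a largest maximizer $W(G)$, and it can only grow when rows are added. A new row increases $\nu$ only if it lies inside $W(G)$.

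First, $\nu(H)=\tilde O(h)$ w.o.p. Indeed, the law of $H$ depends only on $t$, so we may realize it with $X=Y_t$. Then $\nu(H)\le|S|+\max g-g(Y_t)=\tilde O(h)$.

Delete each row of $H$ independently with probability $q=d^{1/40}h/d$, and call the remainder $G$. Before deleting, choose a maximizer for $H$ among the sets $W\supseteq S$ of size at most $d^{0.95}$. It contains at most $d^{0.95}+\nu(H)\le2d^{0.95}$ rows. W.o.p. it loses at most $4qd^{0.95}=4\eta$ of them. It thus suffices to prove $\nu(G)=\tilde O(\eta)$.

**Step 1: $W(G)$ is small.** The deleted rows are independent of $G$, and at most $\nu(H)$ of them lie inside $W(G)$. If $|W(G)|>d^{0.99}$, the deleted rows of size two inside it have a Poisson count of mean $\Omega(hd^{0.005})$. This contradicts $\nu(H)=\tilde O(h)$ w.o.p. Hence $|W(G)|\le d^{0.99}$ w.o.p.

**Step 2: large rows do not matter.** Fix $k_0$, and let $G_0$ consist of the rows of $G$ of size at most $k_0$. Add the other rows one at a time. Given their number and sizes, they are independent and uniform. While the current maximizer has size at most $d^{0.99}$, the next row lies inside it with probability at most $(d^{0.99}/L)^{k_0}\le d^{-k_0/200}$. All these maximizers lie inside $W(G)$. By Step 1, $\nu(G)=\nu(G_0)$ except with probability $O(d^{1-k_0/200})$.

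**Step 3: small rows leave little waste.** By Lemma 2 and (5), for large $d$ we can embed $G_0$ in a Poisson hypergraph $G_1$ on $L$ blocks that has, on average, $(1-q/2)L/(k(k-1))$ rows of each size $2\le k\le L$.

Take an adapted run on $G_1$ with marked set $S$. Each unwasted row brings a distinct unmarked block of its own into the ripple. Hence $\nu(G_1)$ is at most the total waste.

By (5), the numbers of releases in steps $1,\dots,L-1$ are independent $\mathrm{Poisson}(1-q/2)$ variables. By Bernstein's inequality, w.o.p. any $j$ consecutive steps release at most $j-qj/4+\tilde O(1/q)$ rows. Therefore
$$|R_u|\le(|S|-qu/4)^++\tilde O(1/q).$$
The conditional mean waste in step $u+1<L$ is at most $(|R_u|+1)/(L-u-1)$. Since $|S|/q=o(L)$, the total waste is w.o.p.
$$\tilde O\big(|S|^2/(qL)+1/q\big)=\tilde O(\eta).$$
This bound does not depend on $k_0$. As $k_0$ is arbitrary, the conclusion holds w.o.p. ∎

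### E. Proof of Lemma 7

We treat the largest-component run first. Call the recovery of a whole rooted component a *rooting move*. Call all other steps *ordinary*.

**Step 1: domination.** Consider a time $t$ that is not strictly inside a rooting move. Fix the order so far and the released rows. If an unreleased row was an edge at an earlier stall, both of its ends lie outside $X_t$, so it does not touch the component rooted at that stall. Deleting it can only shrink competing components, and leaves the history unchanged.

The history therefore conditions the unreleased rows on a decreasing event. This event involves only rows with exactly two unrecovered blocks. By Harris's inequality, a product measure conditioned on a decreasing event is stochastically dominated by the original measure. This proves (a), at all such times $t$.

Once $L_t<d^{1/3}$ at such a time, (5) and (9) show that w.o.p. only $O(d^{1/3})$ rows remain unreleased. We may therefore restrict attention to moves that start with $L_t\ge d^{1/3}$.

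**Step 2: critical graphs.** Consider a Poisson multigraph on $L\in[d^{1/3},d]$ vertices, with rate $(1+O(L^{-1/3}))/L$ per pair. We claim that w.o.p. its components have size at most $L^{2/3}\mathrm{polylog}$, and its total cycle rank is at most polylog.

We use the standard exploration, as in [13], one vertex per step. The numbers of edges found at the steps $j=1,\dots,L$ are independent Poisson variables with means at most $1+O(L^{-1/3})-j/L$. W.o.p., over any $r$ steps ending at step $j$, the edges found exceed $r$ by at most
$$O(rL^{-1/3})-\frac{rj}{2L}+\sqrt r\,\mathrm{polylog}.$$
A component with $r$ vertices has at least $r-1$ edges, and $j\ge r$, so $r\le L^{2/3}\mathrm{polylog}$. Maximizing the display over $r\le j$ bounds the queue at step $j$ by $(L/j)\,\mathrm{polylog}$. The conditional mean number of cycles closed in the next step is thus at most $\mathrm{polylog}/j$. Freedman's inequality proves the claim.

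**Step 3: waste in rooting moves.** Starting at a stall $s$, group the stalls in $[s,s+L_s^{2/3}]$ into one window. There are $O(d^{1/3})$ windows.

Rows with three or more unrecovered blocks have not influenced the run. Hence, at each step of the window, every pair of remaining blocks gains new edges at the independent Poisson rate $\nabla^3F=O(L_s^{-2})$. By Step 1 and (9), the union of the degree-two graphs in the window is dominated by a graph as in Step 2. The components rooted in the window are disjoint subgraphs of this union. Thus each has size at most $L_s^{2/3}\mathrm{polylog}$, and the cycle ranks of all rooted components total at most $d^{1/3}\mathrm{polylog}$.

Consider a move that recovers $r$ of the $L$ remaining blocks. Besides the edges of the component, it releases a Poisson number of rows that had at least three unknowns. By (5) and (9), this number has mean $O(r^2/L)$. So the ripple is at most $L^{2/3}\mathrm{polylog}$ during the move, and at most $L^{1/3}\mathrm{polylog}$ after it.

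The waste of the move is the cycle rank of the component, plus the number of these further rows that are fully recovered or duplicate one another. The latter number has conditional mean $O(r^3/L^2)\le rL^{-2/3}\mathrm{polylog}$, and it is at most polylog w.o.p. Summing, all rooting moves together waste at most $d^{1/3}\mathrm{polylog}$ rows w.o.p.

**Step 4: waste in ordinary steps.** Let $s$ be time 0 or the end of a rooting move. As long as the following steps are ordinary, Step 1 allows a coupling in which the number of blocks outside $\bar X_t$ is at least
$$\mathrm{Bin}\big(L_s-|R_s|,\ e^{-(\nabla F(t)-\nabla F(s))}\big).$$
By (5) and (9), the success probability is
$$\frac{L_t}{L_s}\Big(1+O\big(d^{-1/2}\ln(L_s/L_t)+1/L_t\big)\Big).$$
The variance of this binomial is $O(\min(L_t,t-s))$. By Bernstein's inequality, w.o.p. for all such $s$ and $t$,
$$\frac{|R_t|}{L_t}\le\frac{|R_s|}{L_s}+\frac{\sqrt{\min(L_t,t-s)}}{L_t}\,\mathrm{polylog}.\tag{13}$$
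The first term is $O(d^{-1/2})$ if $s=0$, and at most $L_t^{-2/3}\mathrm{polylog}$ otherwise. With Step 3, this also gives $|R_t|=\tilde O(d^{2/3})$ throughout the run.

An ordinary step has conditional mean waste $O((|R_t|+1)/L_t)$. Summing (13) over all steps, and using $\sum_t1/L_t=O(\ln d)$, gives at most $\sqrt d\,\mathrm{polylog}$.

For the steps counted in (c), $\min(L_t,t-s)\le2\epsilon d$, and only $O(\epsilon d)$ of them have $s=0$. The sum over these steps is therefore at most $\sqrt{\epsilon d}\,\mathrm{polylog}$. Whether a step is counted in (c) is known before it is taken, so Freedman's inequality applies to both sums. Together with Step 3 and the bound $w_0\le\mathrm{polylog}$, this proves (b) and (c).

The random run is adapted, so (a) is immediate. Regard each of its roots as a move of a single step. Such a step has mean waste $O(1/L_t)$, and w.o.p. it leaves a ripple of size at most polylog. Step 4 then applies unchanged. ∎

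### F. Proof of Lemma 8

Fix an adapted run and a time $t\le T$. Put $L=L_t$ and $r=\lceil d^{0.33}\rceil$. By (9), its degree-two graph contains each pair independently with probability at least $(1-O(d^{-1/2}))/L$.

Explore this graph for $\lfloor L/\sqrt r\rfloor$ steps. Until a component with $r$ vertices is found, at least $L-L/\sqrt r-r$ vertices remain undiscovered. The numbers of new vertices per step therefore dominate independent binomial variables $\beta_i$ with mean $1-O(r^{-1/2})$ and variance $1-o(1)$.

Divide the steps into groups of $2r$. By Donsker's theorem, with probability at least a constant $c>0$, the partial sums of $\beta_i-1$ within a group are positive throughout its second half. The queue then stays nonempty for $r$ steps, so there is a component with at least $r$ vertices. The groups are independent. Hence the probability that no such component exists is at most
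$$\exp\big(-\Omega(L/r^{3/2})\big)=\exp\big(-d^{0.505-o(1)}\big).$$

This allows a union bound over all $t\le T$ and over the $\exp(\tilde O(\sqrt d))$ runs that read $\tilde O(\sqrt d)$ roots from a list. By Lemma 7(b), w.o.p. the largest-component run coincides with one of them. ∎
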